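\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Db}{\overline D}
\newcommand{\En}{\mathcal E}
\newcommand{\st}{\mathfrak a}
\newcommand{\CE}{\mathcal C_{\theta,s}}

\title[Risk-sensitive control with holding costs]
{Risk-sensitive control of reflected Brownian motion in the orthant with holding costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study long-run control of the bounded drift of a nondegenerate reflected
Brownian motion in an orthant of any dimension. The running cost is coercive and
asymptotically homogeneous of degree $p>0$. We assume a Lipschitz Skorokhod map
and a stabilizable fluid model, but no blanket stability. For the disutility
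$\exp(\theta y^{1/(1+p)})$, we prove that the risk-sensitive value equals the
risk-neutral value $\rho$ if $\theta<\Theta$ and is infinite if $\theta>\Theta$,
where $\Theta$ is given by a deterministic game. Among controls that do not
depend on the horizon $T$, the best decay exponent, at speed $T^{1/(1+p)}$, for
the probability that the average cost exceeds $z>\rho$ is
$\Theta(z-\rho)^{1/(1+p)}$. One history-dependent control is optimal for all
$\theta<\Theta$ and all $z>\rho$.
\end{abstract}

\maketitle

\section{Introduction and Problem Description}

This paper concerns long-run risk-sensitive control of the drift of a reflected
Brownian motion in the $d$-dimensional orthant, when the running cost grows like
$|x|^p$. This is the heavy traffic model of a queueing network with controlled
rates and holding costs, see \cite{AHS,BGL}. Gauttam, Suresh Kumar and Pal
\cite{GKP} treat the exponential criterion in the orthant for near monotone
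costs. They assume that the value is finite and that all stationary Markov
controls are recurrent, and their Remark 3.1 names unbounded costs as the first
case of interest. With bounded coefficients, however, holding costs make the
value infinite, compare \cite[Remark 1.2]{AB}. Indeed the noise can build a
queue of size $n$ with probability $e^{-O(n)}$, and such a queue costs about
$n^{1+p}$. So the eigenvalue theory of \cite{AP,AB,BB,GKP,GP} does not say how
well a controller can guard against large holding costs.

We answer this question under (A1)--(A3) below, that is, for a Lipschitz
Skorokhod map, a stabilizable fluid model and an asymptotically homogeneous
cost. Let $A_T$ be the cost accumulated up to time $T$, let $\rho$ be the
optimal risk-neutral average cost, and put
\[
q=\frac1{1+p}.
\]
We define a constant $\Theta\in(0,\infty)$ through a deterministic game and prove
the following.
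\begin{itemize}
\item For the disutility $\exp(\theta A_T^s)$, $0<s\le1$, the optimal long-run
cost is $\rho$ if $s<q$, or if $s=q$ and $\theta<\Theta$. It is infinite if
$s>q$, or if $s=q$ and $\theta>\Theta$. The normalized finite horizon and
discounted values have the same limits.
\item For every $z>\rho$,
\[
\min_{v(\cdot)}\ \limsup_{T\to\infty}\ T^{-q}\ln P^v_x(A_T>zT)=-\Theta(z-\rho)^q .
\]
\item A single control attains all these optimal long-run costs and exponents.
Thus the best tail is obtained with no loss in the mean.
\end{itemize}
Unlike \cite{GKP}, we take coefficients that do not depend on the state. On the
other hand, the direction of reflection may change from face to face, and
unstable controls are allowed. Our optimal control uses the history and may be
randomized; we do not claim that a Markov control is optimal. The borderline
case $s=q$, $\theta=\Theta$ is not decided.

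As far as we know, sharp tail exponents of this kind were available for reflected
processes only in dimension one and without control. See \cite{BGM,DM} for the
single queue, \cite{ADM} for the Brownian storage process, and above all
\cite{BBRZ}, where a large deviation principle at speed $T^q$ is proved for
reflected random walks. Theorem \ref{tail} contains such a principle for
reflected Brownian motion in any dimension. The splitting into cycles with
stretched exponential costs comes from that literature, and the truncation used
to add up the cycles goes back to Nagaev \cite{N}. Deterministic games are known
to describe risk-sensitive control under small noise or moderate deviation
scaling \cite{AtB,FM}, and robust control of fluid queues is studied in
\cite{BDK}. Here the noise is fixed, and the horizon is much longer than the
excursion which the game describes.

The rest of Section 1 describes the problem. In Section 2 we turn an optimal
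strategy of the game into one that also empties the system quickly. This is the
step which replaces blanket stability. Section 3 transfers the game to the
diffusion, in both directions. Section 4 contains the main results, Theorems
\ref{main} and \ref{tail}.

\medskip

Let $\Db=[0,\infty)^d$ and let $R$ be a $d\times d$ matrix. Given a c\`adl\`ag
path $\psi$ with $\psi(0)\in\Db$, the Skorokhod problem asks for a c\`adl\`ag
path $\xi$ such that $\xi(0)=0$, $\varphi=\psi+R\xi$ stays in $\Db$, each $\xi_i$
is nondecreasing, and $\int I_{\{\varphi_i>0\}}d\xi_i=0$. We assume the following.

\smallskip\noindent
{\bf (A1)} The Skorokhod problem has a solution for every $\psi$, the path
$\varphi=\Gamma\psi$ is unique, and for some $K\ge1$,
\[
\sup_{[0,t]}|\Gamma\psi-\Gamma\psi'|\le K\sup_{[0,t]}|\psi-\psi'|
\quad\mbox{for all }\psi,\psi',t .
\]
This holds for the matrices $R=I-Q$ of open queueing networks, where $Q\ge0$ has
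zero diagonal and spectral radius less than one \cite{DI,HR}.

Let $U$ be a compact metric space and let $b:U\to\mathbb R^d$ be continuous. We
suppose that $B=b(U)$ is convex, which is automatic for relaxed controls. Let
$\sigma$ be an invertible matrix. An admissible control consists of a filtered
probability space, a $d$-dimensional Wiener process $W$ on it, and a
progressively measurable $U$-valued process $v(\cdot)$. The state is
\begin{equation}\label{state}
X=\Gamma\Big(x+\int_0^\cdot b(v_t)\,dt+\sigma W\Big),\qquad x\in\Db .
\end{equation}
As usual in this weak formulation, admissible controls can be concatenated at
stopping times, and conditioning at a stopping time gives again an admissible
control, see \cite[Section 2.3]{ABG}. The stabilizability assumption and the
assumption on the running cost $r$ are as follows.

\smallskip\noindent
{\bf (A2)} For each $x\in\Db$ there is a measurable $\beta:[0,\infty)\to B$ such
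that $\inf_t|\Gamma(x+\int_0^\cdot\beta)(t)|=0$.

\smallskip\noindent
{\bf (A3)} The function $r:\Db\times U\to[0,\infty)$ is continuous. There is a
continuous function $c$ on $\Db$, homogeneous of degree $p>0$ and positive away
from $0$, such that $\sup_v|r(x,v)-c(x)|=o(|x|^p)$ as $|x|\to\infty$.

\smallskip
For invertible $R$, (A2) holds as soon as one action $v$ satisfies the usual
traffic condition $R^{-1}b(v)<0$, see Remark \ref{traffic}.

\subsection{Cost criteria}
Set
\[
A_T=\int_0^Tr(X_t,v_t)\,dt,\qquad
A^{(\alpha)}=\int_0^\infty e^{-\alpha t}r(X_t,v_t)\,dt
=\int_0^\infty\alpha e^{-\alpha t}A_t\,dt ,
\]
where $\alpha>0$. For $\theta>0$ and $0<s\le1$, the certainty equivalent of a
cost $Y\ge0$ under the control $v(\cdot)$ is
\[
\CE^v(Y)=\Big(\frac1\theta\ln E^v_x\,e^{\theta Y^s}\Big)^{1/s}.
\]
The ergodic risk-sensitive cost is $\limsup_{T\to\infty}T^{-1}\CE^v(A_T)$, and
the discounted one is $\CE^v(A^{(\alpha)})$. For $s=1$ these are the two criteria
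of \cite{GKP}. The risk-neutral value is
\[
\rho=\inf_{v(\cdot)}\limsup_{T\to\infty}T^{-1}E^v_xA_T .
\]
We shall see that it is finite and independent of $x$.

\subsection{The fluid game}
Let $\mathcal W$ be the set of locally absolutely continuous paths $w$ in
$\mathbb R^d$ with $w(0)=0$ whose energy
\[
\En_t(w)=\frac12\int_0^t|\dot w(u)|^2du
\]
is finite for all $t$. Let $\mathcal B$ be the set of measurable maps
$\beta:[0,\infty)\to B$, identified when equal a.e. The fluid path from $x$ is
$\varphi=\Gamma(x+\int_0^\cdot\beta+\sigma w)$. For $x=0$ we write
\[
F_t(\beta,w)=\int_0^tc(\varphi(u))\,du .
\]
Following \cite{EK}, a strategy is a map $\st:\mathcal W\to\mathcal B$ such that
$w=w'$ on $[0,t]$ implies $\st[w]=\st[w']$ a.e.\ on $[0,t]$. Let $M$ be the
infimum of the numbers $M'$ for which some strategy satisfies
\begin{equation}\label{gain}
F_t(\st[w],w)\le M'\,\En_t(w)^{1+p}\quad\mbox{for all }w\in\mathcal W,\ t\ge0 .
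\end{equation}
Thus $M$ is the optimal gain from disturbance energy to holding cost. Define
\[
\Theta=M^{-q}.
\]

Give $\mathcal B$ the topology of locally uniform convergence of
$\int_0^\cdot\beta$. It is a compact metrizable space, because $B$ is compact and
convex. The strategies form a closed subset of $\mathcal B^{\mathcal W}$, hence
a compact space. By (A1), $\st\mapsto F_t(\st[w],w)$ is continuous for fixed
$t$ and $w$.

\subsection{Notations and elementary properties}
We write $\|b\|=\max_U|b|$ and $\hat A_t=t+A_t$, and we fix an arbitrary action
$v^0\in U$. Constants $C$ may change from line to line. Subscripts show their
dependence on parameters other than the data.

By uniqueness in (A1), $\Gamma\psi=\psi$ if $\psi$ stays in $\Db$, and $\Gamma$
commutes with the scaling $\psi\mapsto n\psi(\cdot/n)$. This scaling multiplies
times and energies by $n$, and fluid costs by $n^{1+p}$. Also, if
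$\varphi=\Gamma\psi$ then
$\varphi(u+\cdot)=\Gamma(\varphi(u)+\psi(u+\cdot)-\psi(u))$. Hence
\begin{equation}\label{osc}
|\varphi(t)-\varphi(u)|\le K\sup_{[u,t]}|\psi-\psi(u)|,\qquad u\le t .
\end{equation}
By (A3), for each $\varepsilon>0$ there are $C_\varepsilon$ and
$\varepsilon_0\in(0,1]$ such that, for $x,y\in\Db$ and $v\in U$,
\begin{align}
c(x)&\le(1+\varepsilon)c(y)+C_\varepsilon|x-y|^p,\label{c1}\\
1+r(x,v)&\le(1+\varepsilon)c(y)+C_\varepsilon(1+|x-y|^p),\label{c2}\\
r(x,v)&\le(1+\varepsilon)r(y,v)+\varepsilon
\quad\mbox{if }|x-y|\le\varepsilon_0.\label{c3}
\end{align}
To see (\ref{c1}), use homogeneity and uniform continuity when $|x-y|$ is a small
multiple of $|y|$, and $|x|\le C_\varepsilon|x-y|$ otherwise. The other two
bounds follow from (\ref{c1}), (A3) and the uniform continuity of $r$ on bounded
sets. Assumptions (A1)--(A3) are in force throughout the paper.

\section{Analysis of the Fluid Game}

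We begin with a way of draining the system whose constant is not sharp.

\begin{lemma}\label{drain}
There is $K_1$ such that, for each $x\in\Db$, some strategy has the following
property. If $t<\infty$ does not exceed the first zero of the fluid path
$\varphi$ from $x$, then
\[
t+\sup_{[0,t]}|\varphi|\le K_1\big(|x|+\En_t(w)\big).
\]
\end{lemma}

\begin{proof}
By (A1), (A2) and compactness there are finitely many pairs $(\beta_k,T_k)$ with
$T_k>0$, such that every unit vector $y\in\Db$ satisfies
$|\Gamma(y+\int_0^\cdot\beta_k)(T_k)|\le\frac14$ for some $k$. Let
$\bar T=\max T_k$ and $u_0=0$. At time $u_i$, if $l_i=|\varphi(u_i)|>0$, choose
$k$ for $y=\varphi(u_i)/l_i$. Use the drift $\beta_k((\cdot-u_i)/l_i)$ until time
$u_{i+1}=u_i+T_kl_i$. The times $u_i$ can accumulate only at a zero of $\varphi$.
After the first zero use the drift $b(v^0)$.

Let $I_i$ be the energy of $w$ on $[u_i,u_{i+1}]$. By (A1) and the
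Cauchy--Schwarz inequality,
\[
l_{i+1}\le\tfrac14l_i+K\|\sigma\|(2\bar Tl_iI_i)^{1/2}\le\tfrac12l_i+CI_i .
\]
So for $u_j\le t<u_{j+1}$ we get
$t\le\bar T\sum_{i\le j}l_i\le2\bar T(|x|+C\En_t(w))$. The bound on $\varphi$
follows from (\ref{osc}). Both bounds extend to the first zero by continuity.
\end{proof}

\begin{lemma}\label{finite}
We have $0<M<\infty$, and some strategy $\st^*$ satisfies (\ref{gain}) with
$M'=M$.
\end{lemma}

\begin{proof}
If all coordinates of $\sigma\dot w$ equal $1+\|b\|$, then $\varphi_i(t)\ge t$ for
all $i$, whatever the strategy. Hence $M>0$.

Fix $\varepsilon>0$. Starting from $0$, use the drift $b(v^0)$ for time
$\varepsilon$, then follow Lemma \ref{drain} until $\varphi=0$, and repeat. If one
repetition, cut off at time $t$, carries energy $I$, then its length and height
are at most $C(\varepsilon+I)$. At most $1+t/\varepsilon$ repetitions begin
before time $t$. Therefore
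\[
F_t\le C(\varepsilon+t)\varepsilon^p+C\En_t(w)^{1+p}.
\]
A cluster point of these strategies as $\varepsilon\to0$ shows that $M<\infty$.
For $M'>M$, the strategies satisfying (\ref{gain}) form nested nonempty compact
sets. Take $\st^*$ in their intersection.
\end{proof}

The strategy $\st^*$ may keep the state away from $0$ for ever. We want to
interrupt it in order to drain, and to resume it if the disturbance returns.
The state has then moved away from the point at which $\st^*$ was interrupted.
Closing this gap at unit speed takes energy proportional to the gap. This is
comparable to the energy spent by the disturbance, so it would spoil the
constant $M$. The next lemma closes the gap slowly. Since energy is quadratic in
speed, this costs an arbitrarily small multiple of the gap.

\begin{lemma}\label{merge}
Let $x,y\in\Db$, $m\in\mathbb N$ and $h>0$. For every continuous $\psi$ with
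$\psi(0)=0$ there is a continuous path $g$ with $g(0)=0$ and the following
properties.
\begin{itemize}
\item[(i)] On $[(i-1)h,ih]$, $1\le i\le m$, the path $g$ is linear, with a slope
determined by $\psi$ on $[0,(i-1)h]$. It is constant after time $mh$, and
$|\dot g|\le K|x-y|/(mh)$.
\item[(ii)] The distance $|\Gamma(y+\psi+g)-\Gamma(x+\psi)|$ is at most
$2K^2|x-y|$ at all times, and at most $K^2|x-y|/m$ from time $mh$ on.
\end{itemize}
\end{lemma}

\begin{proof}
Put $z_i=\Gamma(y+\frac im(x-y)+\psi)$ and $d_i=(z_i-z_{i-1})((i-1)h)$. Then
$|d_i|\le K|x-y|/m$. Give $g$ the slope $d_i/h$ on $[(i-1)h,ih]$. This proves (i).

Let $z=z_i$ on $[(i-1)h,ih)$ for $1\le i<m$, and $z=z_m$ afterwards.
Concatenating the regulators of the $z_i$ shows that
\[
z=\Gamma(y+\psi+\hat g),\qquad\hat g=\sum_{i=1}^md_iI_{[(i-1)h,\infty)} .
\]
Since $|g-\hat g|\le K|x-y|/m$, we get $|\Gamma(y+\psi+g)-z|\le K^2|x-y|/m$.
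Finally $|z-z_m|\le K|x-y|$, and $z=z_m=\Gamma(x+\psi)$ from time $mh$ on.
\end{proof}

\begin{remark}\label{traffic}
Lemma \ref{merge} uses only (A1). Suppose that $R^{-1}b(v)<0$ coordinatewise, and
take $y=0$ and $\psi(t)=b(v)t$. For large $h$ we have $R^{-1}(b(v)+\dot g)\le0$,
so that $\Gamma(\psi+g)=0$. Hence $|\Gamma(x+\psi)(mh)|\le K^2|x|/m$, and (A2)
holds. This stability criterion is well known, see \cite{ABD}.
\end{remark}

Now we prove the main result of this section. We use an auxiliary path as a
guide, a device due to Krasovskii and Subbotin \cite{KS}.

\begin{theorem}\label{efficient}
Let $0<\kappa<1$. For each $x\in\Db$ there are a strategy and a time
$\tau=\tau(w)\in(0,\infty]$ with the following properties. Whether $\tau\le t$ is
determined by $w$ on $[0,t]$, and the fluid path from $x$ satisfies
$\varphi(\tau)=0$ if $\tau<\infty$. For all finite $t\le\tau$ and all
$\varepsilon>0$,
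\begin{align}
t&\le C_\kappa\big(1+|x|+\En_t(w)\big)^{1+\kappa},\label{time}\\
\int_0^tc(\varphi)\,du&\le(M+\varepsilon)\En_t(w)^{1+p}
+C_{\kappa,\varepsilon}(1+|x|)^{1+p}.\label{area}
\end{align}
\end{theorem}

\begin{proof}
After scaling by $1+|x|$ it is enough to treat $|x|\le1$. Constants may depend on
$\kappa$. Set
\[
\delta=\kappa q,\qquad n(t)=8+\En_t(w),\qquad\ell(t)=n(t)^{1-\delta},
\qquad K_2=2K_1+2 .
\]
The guide is the fluid path from $0$ produced by $\st^*$ against a disturbance
$\tilde w$, which we build as we go. The guide has its own clock, which is
sometimes stopped. Let $y(t)$ be its position at real time $t$. While its clock
runs, the true path $\varphi$ is given the same drift $\st^*[\tilde w]$ as the
guide.

The strategy works in rounds. Round $k$ starts at time $u_k$, where $u_0=0$. Put
$n_k=n(u_k)$, $\ell_k=\ell(u_k)$ and $m_k=\lceil K^2K_2\ln n_k\rceil$. We show by
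induction that
\begin{equation}\label{gap}
|\varphi(u_k)-y(u_k)|\le K_2\ell_k ,
\end{equation}
which is clear for $k=0$. A round has three stages.

(a) For a time $m_k\ell_k$, run the guide with $d\tilde w=dw+\sigma^{-1}dg$. Here
$g$ is given by Lemma \ref{merge} for the points $\varphi(u_k)$ and $y(u_k)$, with
$m=m_k$, $h=\ell_k$, and $\psi$ the increment since $u_k$ of the input of
$\varphi$. Each slope of $g$ is known before it is used, so this is well defined.

(b) Continue with $d\tilde w=dw$ until the first time $t_k\ge u_k+m_k\ell_k$ at
which $|\varphi(t_k)|\le\ell(t_k)$. This time may be infinite. By Lemma
\ref{merge}, throughout this stage
\begin{equation}\label{resid}
|\varphi-y|\le\ell_k/\ln n_k\le\ell_k/2 .
\end{equation}

(c) Stop the clock of the guide, and drain $\varphi$ by Lemma \ref{drain}. Go on
until either $\varphi=0$, which defines $\tau$, or the energy of $w$ has grown by
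$\ell(t_k)$ since $t_k$, which defines $u_{k+1}$. After $\tau$ use the drift
$b(v^0)$.

The length of stage (c), and the size of $\varphi$ during it, are at most
$2K_1\ell(t_k)$. Also $|y(t_k)|\le2\ell(t_k)$. This gives (\ref{gap}) for $k+1$.
Each round lasts at least one unit of time, so we have defined a strategy.

Fix a finite $t\le\tau$ and write $n=n(t)$, $\ell=\ell(t)$. Below, $o(\cdot)$
refers to $n\to\infty$ and is uniform in $x,w,t$. Every round which is followed by
another one consumes energy at least $\ell(t_k)\ge\ell_k$. Hence
\begin{equation}\label{sums}
\sum_{u_k\le t}\ell_k\le2n,\qquad\sum_{t_k\le t}\ell(t_k)\le2n .
\end{equation}
In round $k$ we have $|\dot g|\le KK_2/m_k$, so $\sigma^{-1}g$ has energy at most
$C\ell_k/\ln n_k$. We apply (\ref{sums}) separately to the rounds with
$n_k\le\sqrt n$ and to the others. The total of these energies is then at most
$C(\sqrt n+n/\ln n)=o(n)$. By the triangle inequality in $L^2$, the energy of
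$\tilde w$ so far is at most $(1+o(1))n$. By Lemma \ref{finite}, the cost $G(t)$
accumulated by the guide on its own clock satisfies
\begin{equation}\label{guide}
G(t)\le(M+o(1))\,n^{1+p},\qquad G(t)\le Cn^{1+p}.
\end{equation}

By (\ref{sums}), stages (a) and (c) take total time at most $Cn\ln n$. At a time
$u$ inside a stage (b), (\ref{resid}) gives $|y(u)|\ge\ell(u)/2$. So by
(\ref{guide}), the time spent in stages (b) with $2^j\le n(u)<2^{j+1}$ is at most
\[
C\,2^{j(1+p)}\,2^{-j(1-\delta)p}=C\,2^{j(1+p\delta)} .
\]
Thus stages (b) take total time at most $Cn^{1+p\delta}$. Since $p\delta<\kappa$,
this proves (\ref{time}).

Finally, $|\varphi-y|\le C\ell$ in stages (a), and $|\varphi|\le C\ell$ in stages
(c). In stages (b) we have $|\varphi-y|\le C\ell/\ln n$, by (\ref{resid}) and
because $a^{1-\delta}/\ln a$ is increasing for large $a$. Therefore (\ref{c1})
gives
\[
\int_0^tc(\varphi)\,du\le(1+\varepsilon)G(t)
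+C_\varepsilon\Big(\ell^pn\ln n+\frac{\ell^pn^{1+p\delta}}{(\ln n)^p}\Big).
\]
The last bracket is $o(n^{1+p})$. Since $\varepsilon$ is arbitrary, (\ref{area})
follows from (\ref{guide}).
\end{proof}

\section{Analysis of the Cost of an Excursion}

We first apply the strategy of Theorem \ref{efficient} to a polygonal
approximation of the Wiener process.

\begin{lemma}\label{attempt}
For each $x\in\Db$ there are an admissible control and a finite stopping time
$\zeta$ with the following properties. We have $E_x|X_\zeta|=o(|x|)$ as
$|x|\to\infty$. For all $\theta<\Theta$ and $\mu>0$,
\begin{equation}\label{att}
E_x\exp\big(\theta\hat A_\zeta^{\,q}+\mu|X_\zeta|\big)
\le C_{\theta,\mu}\,e^{C_\theta|x|}.
\end{equation}
\end{lemma}

\begin{proof}
Call $[(j-1)^2,j^2]$ the $j$-th block. Its length is $h_j=2j-1$. Let $\Delta_j$ be
the increment of $W$ over this block, and let $\Omega_j$ be the largest distance
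on it between $W$ and its linear interpolation. Set
\[
\chi_j=\frac{|\Delta_j|^2}{2h_j}+c_0\frac{\Omega_j^2}{h_j},\qquad
G_j=\chi_1+\dots+\chi_j,\qquad N_j=1+|x|+G_j .
\]
The $\chi_j$ are i.i.d. The supremum of a Brownian bridge has a Gaussian tail and
is independent of the increment. So we can fix $c_0>0$ such that
$\Lambda(u)=\ln Ee^{u\chi_1}<\infty$ for all $u<1$.

Round each coordinate of $\Delta_j$ towards zero to a multiple of $2^{-j}$. Let
$w$ be the path which is linear on each block and has these rounded increments.
Then $\En_{j^2}(w)\le G_j$. Apply Theorem \ref{efficient} to $w$, with
$\kappa=p/(p+5)$, starting from the coordinatewise integer part of $x$. Let
$\beta$, $\varphi$ and $\tau$ be the resulting drift, path and time.

On the first block use the action $v^0$. On block $j+1$ use a constant action
whose drift is the average of $\beta$ over block $j$. Such an action exists
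because $B$ is convex. It depends only on the integer part of $x$ and on the
first $j$ rounded increments. These take countably many values, so the control
is admissible. Let $J$ be the first $j$ with $\tau\le j^2$, and put $\zeta=J^2$.

By (\ref{time}) applied at time $(j-1)^2$,
\begin{equation}\label{blocks}
j\le CN_j^{(1+\kappa)/2}\quad\mbox{for all finite }j\le J .
\end{equation}
Since $G_j/j$ has a finite limit, $J<\infty$ a.s. Write $N=N_J$. For $0<u<u'<1$,
(\ref{blocks}) gives $J\Lambda(u')\le(u'-u)N+C_{u,u'}$. Optional stopping of the
positive martingale $\exp(u'G_j-j\Lambda(u'))$ therefore yields
\begin{equation}\label{energy}
E_xe^{uG_J}\le C_ue^{|x|}\quad\mbox{for }0<u<1 .
\end{equation}
In particular $E_xN\le C(1+|x|)$.

Put $\gamma=(3+\kappa)/4<1$. Since $h_{j+1}-h_j=2$, on $[0,\zeta]$ we have
\[
\Big|\int_0^t\big(b(v_u)-\beta(u)\big)du\Big|\le CJ,\qquad
|W_t-w(t)|\le\sqrt d+\max_{j\le J}\Omega_j\le C\sqrt{JN}.
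\]
Also $|\Delta_J|\le C\sqrt{JN}$. By (\ref{blocks}), all these bounds are at most
$CN^\gamma$. Hence (A1) gives $|X-\varphi|\le CN^\gamma$ on $[0,\tau]$. The
interval $[\tau,\zeta]$ lies in the last block and $\varphi(\tau)=0$, so
(\ref{osc}) gives $|X|\le CN^\gamma$ on $[\tau,\zeta]$. In particular
$E_x|X_\zeta|\le C(1+|x|)^\gamma$.

By (\ref{c2}), (\ref{area}) and $\zeta\le CN^{1+\kappa}$,
\[
\hat A_\zeta\le(1+\varepsilon)(M+\varepsilon)G_J^{1+p}
+C_\varepsilon(1+|x|)^{1+p}+C_\varepsilon N^{1+\kappa+\gamma p}.
\]
Our choice of $\kappa$ gives $\kappa+\gamma p<p$. Since $\theta M^q<1$, there is
$u<1$, depending only on $\theta$, such that
\[
\theta\hat A_\zeta^{\,q}+\mu|X_\zeta|\le uG_J+C_\theta|x|+C_{\theta,\mu}.
\]
Now (\ref{att}) follows from (\ref{energy}).
\end{proof}

\begin{theorem}\label{return}
There is $L<\infty$ such that, for each $x\in\Db$, there are an admissible control
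and a finite stopping time $\eta$ with $|X_\eta|\le L$ and
\[
E_x\exp(\theta\hat A_\eta^{\,q})\le e^{C_\theta(1+|x|)}
\ \mbox{ for all }\theta<\Theta,\qquad E_x\hat A_\eta\le C(1+|x|)^{1+p}.
\]
\end{theorem}

\begin{proof}
Call the procedure of Lemma \ref{attempt} an attempt. Choose $L$ so that
$E_x(1+|X_\zeta|)\le\frac12(1+|x|)$ for $|x|>L$. Put $\eta=0$ if $|x|\le L$.
Otherwise repeat attempts until one ends in $\{|y|\le L\}$, and let $\eta$ be the
time at which it ends. By the choice of $L$, the number of attempts is a.s.\
finite.

Fix $\theta<\Theta$. In (\ref{att}) take $C_\theta\ge1$ and $\mu=2C_\theta$, and
write $C'=C_{\theta,\mu}$. For $a>0$ set
\[
\varepsilon=\frac1{2C'^2},\qquad V(x)=1+|x|+\varepsilon e^{\mu|x|},\qquad
D_a=\exp\big(\theta(a+\hat A_\zeta)^q-\theta a^q\big).
\]
Since $D_a\le\exp(\theta\hat A_\zeta^{\,q})$, (\ref{att}) gives
\[
\varepsilon E_x\big[D_ae^{\mu|X_\zeta|}\big]\le\varepsilon C'e^{\mu|x|/2}
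\le\tfrac\varepsilon2e^{\mu|x|}+\tfrac14 .
\]
It also gives
$E_x[D_a(1+|X_\zeta|)]\le C'e^{\mu|x|/2}\le\frac\varepsilon2e^{\mu|x|}$ when
$|x|$ exceeds some $L'$. For $L<|x|\le L'$ we use
$D_a-1\le\theta a^{q-1}\hat A_\zeta\exp(\theta\hat A_\zeta^{\,q})$, and (\ref{att})
with a larger $\theta$. This shows that, for all $a$ at least some $a_0$,
\[
E_x[D_a(1+|X_\zeta|)]\le\tfrac12(1+|x|)+\tfrac14 .
\]
Thus $E_x[D_aV(X_\zeta)]\le V(x)$ whenever $|x|>L$ and $a\ge a_0$. So
$\exp(\theta(a_0+\hat A_t)^q)V(X_t)$, observed at the ends of the attempts up to
$\eta$, is a supermartingale. Fatou's lemma gives the first bound. For fixed
$\theta$ that bound says
$P_x(\theta\hat A_\eta^{\,q}>C_\theta(1+|x|)+u)\le e^{-u}$, which gives the second.
\end{proof}

We call the control of Theorem \ref{return} the \emph{return control}. The next
theorem shows that no control does better than $\Theta$. The point is that
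finitely many disturbances suffice to defeat all strategies.

\begin{theorem}\label{lower}
Let $\theta>\Theta$ and $x\in\Db$. There are $S>0$ and finitely many pairs
$(a_i,I_i)$ of positive numbers with $I_i<\theta a_i^q$, having the following
property. For all sufficiently large real $n$, and every admissible control,
there is an index $i$ such that
\[
P_x^v\big(A_{nS}>a_in^{1+p}\big)\ge e^{-I_in}.
\]
The threshold for $n$ does not depend on the control. If $U$ is a single point,
one pair suffices.
\end{theorem}

\begin{proof}
By the definition of $M$, for each strategy $\st$ there are $w$, $t$ and $a'>0$
with $F_t(\st[w],w)>a'$ and $\En_t(w)<\theta a'^q$. We may take $w$ constant after
time $t$. The first inequality is an open condition on $\st$. By compactness there
are $S$ and $(w_i,a_i')$, $1\le i\le m$, with $\En_S(w_i)<\theta a_i'^q$, such that
every strategy satisfies $F_S(\st[w_i],w_i)>a_i'$ for some $i$. If $U$ is a point,
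there is only one strategy and we can take $m=1$. Choose $a_i<a_i'$ and
$I_i>\En_S(w_i)$ with $I_i<\theta a_i^q$.

Let $t(w,w')$ be the largest $t\le S$ such that $w=w'$ on $[0,t]$, and put
$t_{ij}=t(w_i,w_j)$. Call $(\beta_1,\dots,\beta_m)\in\mathcal B^m$ compatible if
$\beta_i=\beta_j$ a.e.\ on $[0,t_{ij}]$ for all $i,j$. Such a tuple extends to a
strategy. Indeed, given $w$, choose $i$ maximizing $t(w,w_i)$, use $\beta_i$ up to
that time, and use $b(v^0)$ afterwards. Hence every compatible tuple satisfies
$F_S(\beta_i,w_i)>a_i'$ for some $i$.

Fix an admissible control and put $\beta^n(t)=b(v_{nt})$. Define probability
measures $Q_i$ by
\[
\frac{dQ_i}{dP_x^v}
=\exp\Big(\int_0^{nS}\dot w_i(t/n)\cdot dW_t-n\En_S(w_i)\Big).
\]
Under $Q_i$, the process $W^i=W-nw_i(\cdot/n)$ is a Wiener process on $[0,nS]$. The
measures $Q_i$ and $Q_j$ agree on events up to time $nt_{ij}$. So the restriction
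of $\beta^n$ to $[0,t_{ij}]$ has the same law under both.

We couple the $m$ laws of $\beta^n$ by induction. Suppose that
$\beta_1,\dots,\beta_{i-1}$ have been sampled. Choose $j<i$ with $t_{ij}$ maximal.
Copy $\beta_j$ on $[0,t_{ij}]$, and continue according to the conditional law under
$Q_i$. For $k<i$ we have $t_{jk}\ge\min(t_{ij},t_{ik})=t_{ik}$, so the resulting
tuple is a.s.\ compatible. Consequently, for some $i$,
\begin{equation}\label{onei}
Q_i\big(F_S(\beta^n,w_i)>a_i'\big)\ge1/m .
\end{equation}

With $Q_i$-probability tending to one, uniformly in the control, both
$\sup_{[0,nS]}|W^i|$ and $|\int_0^{nS}\dot w_i(t/n)\cdot dW^i_t|$ are at most
$n^{2/3}$. On this event, by (A1), $X_{n\cdot}/n$ is within $O(n^{-1/3})$ of the
fluid path of $(\beta^n,w_i)$ from $0$, uniformly on $[0,S]$. These fluid paths are
uniformly bounded, and $n^{-p}r(ny,v)\to c(y)$ uniformly on bounded sets. So for
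large $n$, the intersection of this event with the one in (\ref{onei}) has
$Q_i$-probability at least $1/(2m)$, and on it
\[
A_{nS}>a_in^{1+p},\qquad
\frac{dP_x^v}{dQ_i}\ge\exp\big(-n\En_S(w_i)-n^{2/3}\big).
\]
Since $I_i>\En_S(w_i)$, the assertion follows.
\end{proof}

\section{Risk-sensitive Control with Holding Cost}

In this section we combine the return control with controls which are nearly
optimal in the mean. Define
\[
\rho_0=\liminf_{T\to\infty}\frac1T\inf_{y\in\Db}\inf_{v(\cdot)}E_y^vA_T .
\]
Clearly $\rho_0\le\rho$. Moreover $\rho<\infty$. To see this, alternate one unit of
time under $v^0$ with the return control. The resulting cycles have length at
least one and bounded expected cost.

\begin{lemma}\label{lowtail}
For $\lambda<\rho_0$ there are $C,c_1>0$ such that
$P_y^v(A_T\le\lambda T)\le Ce^{-c_1T}$ for all $y$, $v(\cdot)$ and $T>0$.
\end{lemma}

\begin{proof}
We may assume $\lambda\ge0$. Take $\lambda<\lambda'<\lambda''<\rho_0$, and $S$ such
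that $E_y^vA_S\ge\lambda''S$ for all $y$ and $v(\cdot)$. By (\ref{osc}) and (A3)
there is $L_0$ such that $P_y^v(A_S\ge2\lambda'S)\ge\frac12$ for $|y|>L_0$. For
$|y|\le L_0$, the second moment of $A_S$ is bounded uniformly in the control. Hence
for some $H$ we have $E_y^v\min(A_S,H)\ge\lambda'S$ for all $y$ and $v(\cdot)$. Apply
the Azuma--Hoeffding inequality to the truncated costs of successive intervals of
length $S$.
\end{proof}

A control with a good mean may stop at a point from which it is expensive to
return. The next lemma shows that this can be avoided.

\begin{lemma}\label{nominal}
Let $\lambda>\rho_0$, and let $\mathcal K$ be the compact set
$\{y:\min_vr(y,v)\le\lambda\}$. For every $H>0$ there are $y\in\mathcal K$, an
admissible control and a bounded stopping time $\tau$ such that
\[
E_y^v\big[A_\tau-\lambda\tau+H(1+|X_\tau|)^{1+p}\big]\le0 .
\]
\end{lemma}

\begin{proof}
Put $\varepsilon=(\lambda-\rho_0)/4$. For arbitrarily large $T$, some initial point
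and control give $E[A_T-\lambda T]\le-3\varepsilon T$. Until $X$ enters
$\mathcal K$ we have $r>\lambda$. By conditioning at the entrance time we obtain
$y\in\mathcal K$, a control and $S\le T$ with
\begin{equation}\label{good}
E_y^v[A_S-\lambda S]\le-3\varepsilon T\le-3\varepsilon S .
\end{equation}
Necessarily $S\ge3\varepsilon T/\lambda$, so $S$ is arbitrarily large. Constants
below may depend on $\lambda$, but not on $S$.

By (\ref{good}) and (A3), $E\int_0^S|X_u|^pdu\le CS$. So there is a time $t$ with
\[
\frac{\varepsilon S}{2\lambda}\le S-t\le\frac{\varepsilon S}\lambda,
\qquad E|X_t|^p\le C .
\]
Consider the disjoint shells $O_l=\{l/2<|x|\le2l\}$, where $l$ runs over the powers
of $4$ in $[S^q,S^{(1+q)/2}]$. Their number is of order $\ln S$. So one of them
satisfies
\[
E\int_0^S|X_u|^pI_{O_l}(X_u)\,du\le CS/\ln S .
\]
Let $\tau_l$ be the first time at which $|X|=l$. By (\ref{osc}) there is $c_2>0$
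such that, for large $S$, the process stays in $O_l$ during
$[\tau_l,\tau_l+c_2l]$ with conditional probability at least $\frac12$. Also
$t+c_2l\le S$ for large $S$. Therefore
\[
l^{1+p}P(\tau_l\le t)\le CS/\ln S,\qquad P(\tau_l\le t)\le C/\ln S .
\]
Put $\tau=\min(t,\tau_l)$. Then
\[
E|X_\tau|^{1+p}\le l^{1+p}P(\tau_l\le t)+l\,E|X_t|^p=o(S).
\]
By (\ref{good}) we also have
$E[A_\tau-\lambda\tau]\le-3\varepsilon S+\lambda E[S-\tau]\le-2\varepsilon S+o(S)$.
It remains to take $S$ large.
\end{proof}

\begin{lemma}\label{cycle}
Let $\lambda>\rho_0$. For $|x|\le L$ there are an admissible control and a finite
stopping time $\nu\ge1$ such that $|X_\nu|\le L$ and
\[
E_x[A_\nu-\lambda\nu]\le0,\qquad
\sup_{|x|\le L}E_x\exp(\theta\hat A_\nu^{\,q})<\infty
\ \mbox{ for all }\theta<\Theta .
\]
\end{lemma}

\begin{proof}
Choose $\lambda'>\rho_0$ and $\varepsilon>0$ with
$(1+\varepsilon)\lambda'+\varepsilon\le\lambda$. Let $\varepsilon_0$ be as in
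(\ref{c3}), and let $\mathcal K$ be the set in Lemma \ref{nominal} for $\lambda'$.
Under the action $v^0$ there is $\pi_0>0$ such that
\[
P_x(|X_1-y|\le\varepsilon_0/K)\ge\pi_0\quad\mbox{for }|x|\le L,\ y\in\mathcal K .
\]
This follows from (A1) and the Cameron--Martin formula, by keeping the input close
to the segment from $x$ to $y$.

Take $y$, a control and $\tau$ from Lemma \ref{nominal} for $\lambda'$, with $H$ to
be chosen. Call the corresponding state process $Y$. The cycle has three parts.
First use $v^0$ for one unit of time. Next, if $|X_1-y|\le\varepsilon_0/K$, append
an independent copy of the control of Lemma \ref{nominal}, with its Wiener
process, for time $\tau$. Finally, in either case, use the return control. Let
$\nu$ be the time at which it ends.

In the second part $|X_{1+u}-Y_u|\le\varepsilon_0$ by (A1). So by (\ref{c3}),
\[
r(X_{1+u},v)-\lambda\le(1+\varepsilon)\big(r(Y_u,v)-\lambda'\big).
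\]
By Theorem \ref{return}, the return after the second part has conditional expected
cost at most $C_2(1+|Y_\tau|)^{1+p}$. Let $C_1$ bound the expected cost of the first
part together with a return directly after it. Neither constant depends on $H$.
For $H\ge C_2$ we get
\[
E_x[A_\nu-\lambda\nu]\le C_1-\pi_0(H-C_2),
\]
which is negative for large $H$.

The first two parts last at most some fixed time $S'$. At their end, both
$\hat A^q$ and $|X|$ are at most a constant times $1+\sup_{[0,S']}|W|$. So the
exponential moment is finite by Theorem \ref{return} and the subadditivity of
$a\mapsto a^q$.
\end{proof}

We can now construct the optimal control.

\begin{theorem}\label{optimal}
Assume (A1)--(A3). Then $\rho=\rho_0$ for every $x\in\Db$. Moreover, there is an
admissible control $v^*(\cdot)$ under which
$Z_\lambda=\sup_{T\ge0}(A_T-\lambda T)$ satisfies
\[
E_x^{v^*}\exp(\theta Z_\lambda^q)<\infty
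\quad\mbox{for all }\lambda>\rho\mbox{ and all }\theta<\Theta .
\]
\end{theorem}

\begin{proof}
Let $0<\theta_k\uparrow\Theta$. Let $H_k$ be the supremum in Lemma \ref{cycle} for
$\lambda=\rho_0+1/k$ and $\theta=\theta_k$. Choose $k(j)\to\infty$ so slowly that
$H_{k(j)}\le H_1\ln(3+j)$. The control $v^*$ is a concatenation of cycles. Cycle $0$
is one unit of time under $v^0$, followed by the return control. For $j\ge1$, cycle
$j$ is that of Lemma \ref{cycle} with $\lambda=\rho_0+1/k(j)$.

Let $\mathcal G_j$ be the $\sigma$-field at the start of cycle $j$, and let $Y_j$ be
the integral of $1+r$ over that cycle. For each $\theta<\Theta$, all but finitely
many $j$ have $\theta_{k(j)}\ge\theta$. Hence
\begin{equation}\label{mom}
E[\exp(\theta Y_j^q)\,|\,\mathcal G_j]\le C_\theta\ln(3+j),\qquad j\ge0 .
\end{equation}
Here and below constants may depend on $x$.

Fix $\lambda>\rho_0$ and $0<\theta<\Theta$, and put
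$\varepsilon=(\lambda-\rho_0)/2$. Let $D_j$ be $\varepsilon$ plus the integral of
$r-\lambda$ over cycle $j$. Cycles have length at least one. So $D_j\le Y_j$ and
$|D_j|\le CY_j$, and there is $j_0$ with $E[D_j|\mathcal G_j]\le0$ for $j\ge j_0$.
For $a\ge1$,
\begin{equation}\label{union}
P(Z_\lambda>a)\le\sum_{k\ge0}P\Big(\sum_{j<k}D_j+Y_k>a+\varepsilon k\Big).
\end{equation}

Fix $k$, and put $u=a+\varepsilon k$ and $h=\theta u^{q-1}$. Then
$h\min(Y_j,u)\le\theta Y_j^q$. We use the inequality $e^y\le1+y+y^2e^{y^+}$, and
(\ref{mom}) with a slightly larger $\theta$. This gives
\[
E\big[e^{h\min(D_j,u)}\,\big|\,\mathcal G_j\big]\le1+Ch^2\ln(3+k),
\qquad j_0\le j<k .
\]
For $j<j_0$ and for $j=k$ we use only
$E[e^{h\min(Y_j,u)}|\mathcal G_j]\le C\ln(3+j)$. Also
\[
P\Big(\max_{j\le k}Y_j>u\Big)\le C(k+1)\ln(3+k)\,e^{-\theta u^q}.
\]
By Markov's inequality, the $k$-th term in (\ref{union}) is therefore at most
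\[
C(k+1)\big(\ln(3+k)\big)^{j_0+1}\exp\big(-\theta u^q+Ckh^2\ln(3+k)\big).
\]
Since $k\le u/\varepsilon$ and $q<1$, we have
$kh^2\ln(3+k)=O(u^{2q-1}\ln(3+u))=o(u^q)$. So for each $\theta'<\theta$ this term is
at most $C\exp(-\theta'(a+\varepsilon k)^q)$. Summing over $k$, we obtain
$P(Z_\lambda>a)\le C\exp(-\theta''a^q)$ for each $\theta''<\theta'$. As
$\theta<\Theta$ was arbitrary, the moment bound holds for all $\lambda>\rho_0$.

In particular $E_x^{v^*}A_T\le\lambda T+EZ_\lambda$ for all $\lambda>\rho_0$. Hence
$\rho\le\rho_0$, which completes the proof.
\end{proof}

\begin{theorem}\label{main}
Assume (A1)--(A3). Let $x\in\Db$, $\theta>0$ and $0<s\le1$.
\begin{itemize}
\item[(i)] Suppose that $s<q$, or that $s=q$ and $\theta<\Theta$. Then
\[
\inf_{v(\cdot)}\limsup_{T\to\infty}\frac{\CE^v(A_T)}T
=\lim_{T\to\infty}\inf_{v(\cdot)}\frac{\CE^v(A_T)}T
=\lim_{\alpha\to0}\inf_{v(\cdot)}\alpha\,\CE^v(A^{(\alpha)})=\rho ,
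\]
and the control $v^*$ of Theorem \ref{optimal} attains the first infimum.
\item[(ii)] Suppose that $s>q$, or that $s=q$ and $\theta>\Theta$. Then these three
quantities are infinite. More precisely, there is $c_3>0$ such that, for large $T$
and small $\alpha$,
\[
\inf_{v(\cdot)}\CE^v(A_T)\ge c_3T^{1+p},\qquad
\inf_{v(\cdot)}\CE^v(A^{(\alpha)})\ge c_3\alpha^{-1-p}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $Y$ stand for either $A_T$ or $A^{(1/T)}$.

(i) Let $\lambda>\rho$. Under $v^*$ we have $Y\le\lambda T+Z_\lambda$. Hence
\[
\CE^{v^*}(Y)^s\le(\lambda T)^s+\theta^{-1}\ln E_x^{v^*}\exp(\theta Z_\lambda^s).
\]
The last term is finite by Theorem \ref{optimal}. So
$\limsup T^{-1}\CE^{v^*}(Y)\le\rho$.

Conversely, let $0<\lambda<\rho$; if $\rho=0$ there is nothing to prove. Sum the
bound of Lemma \ref{lowtail} over large integers. This gives $t_0$ such that, under
every control, with probability at least $\frac12$ we have $A_t\ge\lambda(t-t_0)$
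for all $t\ge0$. On that event $Y\ge\lambda(T-t_0)$. Thus, for $T\ge t_0$ and every
control,
\[
\CE^v(Y)^s\ge\big(\lambda(T-t_0)\big)^s-\theta^{-1}\ln2 .
\]
This proves (i).

(ii) Let $\theta_1=\theta$ if $s=q$, and let $\theta_1>\Theta$ be arbitrary if $s>q$.
Apply Theorem \ref{lower} with $\theta_1$. Choose $\varepsilon\in(0,1)$ such that
$I_i<\theta_1(e^{-\varepsilon}a_i)^q$ for all $i$, and put $n=\varepsilon T/S$. Then
$Y\ge e^{-\varepsilon}A_{nS}$. So for large $T$ and every control,
\[
\ln E_x^ve^{\theta Y^s}\ge
\min_i\big[\theta(e^{-\varepsilon}a_i)^sn^{s/q}-I_in\big].
\]
In both cases the right side is at least a positive multiple of $n^{s/q}$ for large
$n$. Taking the power $1/s$ proves (ii).
\end{proof}

\begin{theorem}\label{tail}
Assume (A1)--(A3) and let $x\in\Db$. For every $z>\rho$,
\[
\min_{v(\cdot)}\ \limsup_{T\to\infty}\ T^{-q}\ln P_x^v(A_T>zT)=-\Theta(z-\rho)^q ,
\]
and $v^*$ attains the minimum for all such $z$.

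If $U$ is a single point, then $A_T/T$ satisfies the large deviation principle with
speed $T^q$. Its rate function is $\Theta(z-\rho)^q$ for $z\ge\rho$ and $+\infty$
for $z<\rho$.
\end{theorem}

\begin{proof}
For $\rho<\lambda<z$ and $\theta<\Theta$, Theorem \ref{optimal} gives
\[
P_x^{v^*}(A_T>zT)\le P_x^{v^*}\big(Z_\lambda>(z-\lambda)T\big)
\le C\exp\big(-\theta(z-\lambda)^qT^q\big).
\]
Letting $\lambda\downarrow\rho$ and $\theta\uparrow\Theta$ proves the upper bound.

Now fix any control, $\theta>\Theta$ and $\varepsilon>0$. For large $n$ take the
index $i$ given by Theorem \ref{lower}, and set
\[
T=\frac{a_in^{1+p}}{z-\rho+\varepsilon}.
\]
Then $nS=o(T)$. By Lemma \ref{lowtail}, given the past up to time $nS$, the event
$A_T-A_{nS}>(\rho-\varepsilon)T$ has probability at least $\frac12$ for large $n$.
Therefore
\[
P_x^v(A_T>zT)\ge\tfrac12e^{-I_in}
\ge\tfrac12\exp\big(-\theta(z-\rho+\varepsilon)^qT^q\big).
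\]
These horizons $T$ tend to infinity with $n$. Letting $\theta\downarrow\Theta$ and
$\varepsilon\downarrow0$ proves the lower bound.

If $U$ is a point, there is only one index $i$, so every large $T$ arises in this
way. Then $T^{-q}\ln P_x(A_T>zT)$ converges to $-\Theta(z-\rho)^q$ for each
$z>\rho$. This limit is continuous and strictly decreasing in $z$. By Lemma
\ref{lowtail}, deviations below $\rho$ are superexponentially small at speed $T^q$.
These facts give the large deviation principle.
\end{proof}

\begin{remark}
Here is a case in which $\Theta$ is explicit. Consider $d$ queues sharing one
server. Let $R=I$ and $\sigma={\rm diag}(\sigma_i)$ with $\sigma_i>0$. Let $U$ be the
probability simplex and $b_i(v)=\lambda_i-v_i$, where $\lambda_i\ge0$ and
$\mu=1-\sum\lambda_i>0$. Take $r(x,v)=\sum x_i$, and put
$\bar\sigma^2=\sum\sigma_i^2$. Then $q=\frac12$ and
\[
\Theta=\frac{2\sqrt6}3\,\frac{\mu^{3/2}}{\bar\sigma^2}.
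\]
For $d=1$, a fluid excursion of length $t$ and area $a$ satisfies
$a=\int_0^t(t/2-u)\dot\varphi(u)\,du$. So its energy is
\[
\frac1{2\bar\sigma^2}\int_0^t(\dot\varphi^2+\mu^2)\,du
\ge\frac1{2\bar\sigma^2}\Big(\frac{12a^2}{t^3}+\mu^2t\Big)
\ge\frac{2\sqrt6}3\,\frac{\mu^{3/2}}{\bar\sigma^2}\sqrt a ,
\]
with equality for a parabola with $t^2=6a/\mu$. Summing over excursions proves the
formula. For $\bar\sigma=1$ this is the constant found in \cite{ADM}.

For general $d$, disturbances in the direction $(\sigma_i/\bar\sigma)_i$ make
$\sum\varphi_i$ dominate the one-dimensional path, with the same energy and under
every strategy. Conversely, the controller can allocate the server by strict
priority among virtual queues with arrival rates
$\lambda_i+\sigma_i\dot w_i^+$. These queues dominate $\varphi$. Their sum is a
one-dimensional fluid path whose disturbance has energy at most $\En_t(w)$.
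\end{remark}

\end{document}
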